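# A Direct Proof of the Feasibility Guarantee for Robust Optimization over a Sampled Box

Claude

*Autonomous unpublished manuscript*

***Abstract*—Margellos, Goulart and Lygeros approximate a chance constrained problem by a robust problem over a box fitted to independent, identically distributed samples. They show that, if the sample size satisfies a binomial tail condition, then with high confidence every feasible point of the robust problem satisfies the chance constraint. Their proof invokes the main theorem of the scenario approach. We prove the same guarantee from first principles, with the same sample sizes, for any distribution and any measurable constraints. The probabilistic step is a classical inequality for tolerance intervals, which we obtain by covering the failure event with $N+1$ events whose probabilities are plain products. A separate argument, also valid for any distribution, gives the variants in which all faces of the box are certified jointly and a fixed number of samples is discarded.**

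***Index Terms*—Chance constrained optimization, randomized algorithms, robust optimization, scenario approach, tolerance intervals.**

## I. Introduction

Robust optimization enforces a constraint over a prescribed set of uncertainty values, while a chance constraint tolerates violations of small probability. If the prescribed set carries enough probability, the first requirement implies the second. The question is how to find such a set when the distribution is known only through samples.

The scenario approach [2], [3] enforces the constraints on the samples themselves, and certifies the optimizer when the problem is convex. Margellos, Goulart and Lygeros [1] use it only to bound each coordinate of the uncertainty, and then optimize robustly over the resulting box. Their main result, [1, Prop. 1], certifies all feasible points of this robust problem without any convexity. The difficult part of its proof is delegated to the theorem of Campi and Garatti [3]. The construction is revisited through sample compression in [4], and the general theories of [5], [6] also apply to bounding boxes.

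A shorter route is available from the theory of tolerance intervals. Wilks [7] found the law of the probability enclosed between the extremes of a sample from a continuous distribution. Scheffé and Tukey [8] showed that atoms can only help. Order statistics have since been used in probabilistic robust control [9] and to calibrate uncertainty sets for robust optimization [10].

We give a proof of [1, Prop. 1] that needs neither scenario theory nor the distribution theory of order statistics. The sample size condition has two terms, and each bounds the probability of one way in which an interval can fail. Beyond the quantile representation of a random variable, the proof uses only independence and the union bound. The inequality itself is classical, and our contribution is the short, self-contained derivation.

Section II sets up the problem and proves the interval inequality. Section III deduces the main result, and Section IV its counterpart for separable constraints. Section V treats joint bounds and discarding, and compares our proof with earlier ones. Section VI concludes.

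## II. Problem Description

Let $\mathbb P$ be a probability measure on $\Delta\subseteq\mathbb R^{n_\delta}$. The coordinates $\delta_i$ and the constraint functions $g_j(x,\cdot)$, $j=1,\dots,n_m$, $x\in\mathbb R^{n_x}$, are assumed measurable. Consider

$$\min_{x\in\mathbb R^{n_x}} J(x)\quad\text{subject to}\quad V(x):=\mathbb P\Big(\max_j g_j(x,\delta)>0\Big)\le\epsilon. \tag{$\mathcal P$}$$

A point with $V(x)\le\epsilon$ is called *$\epsilon$-level feasible*. The data are independent samples $\delta^{(1)},\dots,\delta^{(N)}$ drawn from $\mathbb P$. A statement holds *with probability at least $1-\beta$* if it holds on a measurable set of multi-samples of at least that probability. Sample sizes are expressed through the binomial tail

$$\Phi(N,n,\epsilon):=\sum_{k=0}^{n-1}\binom Nk\epsilon^k(1-\epsilon)^{N-k}. \tag{1}$$

The following lemma takes the place of the scenario theorem. Its statement goes back to [7], [8].

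**Lemma 1.** *Let $X_1,\dots,X_N$ be independent real random variables with a common, arbitrary law $\mu$, and let $\epsilon\in(0,1)$. The probability that $\mu([\min_k X_k,\max_k X_k])<1-\epsilon$ is at most*

$$(1-\epsilon)^N+N\epsilon(1-\epsilon)^{N-1}=\Phi(N,2,\epsilon).$$

*Proof:* We may take $X_k=Q(U_k)$, where the $U_k$ are independent and uniform on $(0,1)$, and $Q(u)=\min\{t:\mu((-\infty,t])\ge u\}$. Put $a=\min_kU_k$ and $b=\max_kU_k$. Since $Q$ is nondecreasing, it maps $[a,b]$ into $[\min_kX_k,\max_kX_k]$. Since $Q$ carries the uniform law to $\mu$, the latter interval has mass at least $b-a$.

Failure therefore requires $b-a<1-\epsilon$. According to whether $a>\epsilon$ or $a\le\epsilon$, one of the following events then occurs:

- $E_0$: all $N$ points lie in $(\epsilon,1)$;
- $E_k$, for some $k\in\{1,\dots,N\}$: $U_k\le\epsilon$, and the other $N-1$ points lie in $[U_k,\,U_k+1-\epsilon)$.

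Both intervals have length $1-\epsilon$ and lie in $(0,1)$. By independence, $E_0$ has probability $(1-\epsilon)^N$, and each other $E_k$ has probability $\epsilon(1-\epsilon)^{N-1}$. Adding these proves the lemma. □

## III. Method 1: Unstructured Constraints

### A. Formulation

For $i=1,\dots,n_\delta$, fix a set $K_i\subseteq\{1,\dots,N\}$ of $N_i$ indices. These sets may overlap in any way, but are chosen before the samples are seen. Define

$$I_i:=\Big[\min_{k\in K_i}\delta_i^{(k)},\ \max_{k\in K_i}\delta_i^{(k)}\Big],\qquad B^*:=I_1\times\dots\times I_{n_\delta}.$$

The intervals $I_i$ are the solutions of the auxiliary scenario programs in [1]. The robust problem is

$$\min_{x\in\mathbb R^{n_x}} J(x)\quad\text{subject to}\quad g_j(x,\delta)\le0\ \text{ for all } j\text{ and all }\delta\in B^*\cap\Delta. \tag{$\mathcal R$}$$

**Proposition 1** ([1, Prop. 1])**.** *Let $\epsilon,\beta,\epsilon_i,\beta_i\in(0,1)$ satisfy $\sum_i\epsilon_i=\epsilon$ and $\sum_i\beta_i=\beta$. Suppose that $\Phi(N_i,2,\epsilon_i)\le\beta_i$ for $i=1,\dots,n_\delta$. Then, with probability at least $1-\beta$, every feasible point of $\mathcal R$ is $\epsilon$-level feasible for $\mathcal P$.*

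*Proof:* By Lemma 1, the inequality $\mathbb P(\delta_i\notin I_i)\le\epsilon_i$ fails with probability at most $\beta_i$. Hence all $n_\delta$ of these inequalities hold with probability at least $1-\beta$. When they do, every feasible point $x$ of $\mathcal R$ satisfies

$$V(x)\le\mathbb P(\delta\notin B^*)\le\sum_i\mathbb P(\delta_i\notin I_i)\le\epsilon. \qquad\square$$

This completes the proof of the main result. Nothing in the following sections is needed for it.

### B. Tightness of the Argument

Lemma 1 loses nothing when $\mu$ is uniform on $(0,1)$. The failure event is then exactly $E_0\cup\dots\cup E_N$, and these events overlap only when two samples coincide.

The lemma also contains nothing superfluous. Take $n_\delta=1$, $g_1(x,\delta)=x_1-\delta$ and $g_2(x,\delta)=\delta-x_2$. The pair of endpoints of $I_1$ is feasible for $\mathcal R$, and its violation probability is $\mathbb P(\delta\notin I_1)$. Proposition 1 with $\beta=\Phi(N,2,\epsilon)$ thus returns Lemma 1 for $N\ge2$. Every proof of the proposition must therefore establish this inequality.

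## IV. Method 2: Structured Constraints

Suppose now that $g_j(x,\delta)=p_j(x)q_j(\delta)$, where $p_j$ and $q_j$ are real valued and $q_j$ is measurable. For $j=1,\dots,n_m$, fix a set $K_j$ of $N_j$ indices as before. Let $\widetilde I_j$ be the smallest interval containing $q_j(\delta^{(k)})$ for all $k\in K_j$. Let $\widetilde{\mathcal R}$ be the problem obtained from $\mathcal R$ by replacing $B^*\cap\Delta$ with

$$\{\delta\in\Delta:\ q_j(\delta)\in\widetilde I_j,\ j=1,\dots,n_m\}.$$

**Proposition 2** ([1, Prop. 2])**.** *Let the constraints be separable as above, and let $\epsilon,\beta\in(0,1)$.*

1. *Suppose that $\epsilon_j,\beta_j\in(0,1)$ sum to $\epsilon$ and $\beta$, respectively, and that $\Phi(N_j,2,\epsilon_j)\le\beta_j$ for all $j$. Then, with probability at least $1-\beta$, every feasible point of $\widetilde{\mathcal R}$ is $\epsilon$-level feasible for $\mathcal P$.*
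2. *Suppose that $x$ is a fixed $\epsilon$-level feasible point and that $(1-\epsilon)^N\ge1-\beta$. Then, for any nonempty index sets $K_j\subseteq\{1,\dots,N\}$, the point $x$ is feasible for $\widetilde{\mathcal R}$ with probability at least $1-\beta$.*

*Proof:* 1) Repeat the proof of Proposition 1 with $q_j(\delta)$ in place of $\delta_i$.

2) This part never required scenario theory, and we follow [1]. With probability at least $(1-\epsilon)^N$, the point $x$ satisfies all constraints at all $N$ samples. The linear function $t\mapsto p_j(x)t$ is then nonpositive at both endpoints of $\widetilde I_j$, hence throughout $\widetilde I_j$. □

## V. Discussion

### A. Joint Bounds and the Sampling-and-Discarding Approach

Section V of [1] gives two variants. One certifies all $2n_\delta$ faces of the box together, using [3]. The other discards $r$ samples, using [11], [12]. Both follow from the next statement, which we also prove directly.

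For measurable functions $h_1,\dots,h_n:\Delta\to\mathbb R$ and $t\in\mathbb R^n$, put

$$C(t):=\{\delta\in\Delta:\ h_j(\delta)\le t_j,\ j=1,\dots,n\}.$$

**Proposition 3.** *Fix $h_1,\dots,h_n$, an integer $r\ge0$ and $\epsilon\in(0,1)$. With probability at least*

$$1-\binom{n+r-1}{r}\Phi(N,n+r,\epsilon), \tag{2}$$

*every set $C(t)$ that contains all but at most $r$ of the $N$ samples satisfies $\mathbb P(C(t))\ge1-\epsilon$.*

*Proof:* Assume $N\ge n+r$, since otherwise $\Phi(N,n+r,\epsilon)=1$ and there is nothing to prove.

*Step 1: reduction to finitely many rules.* Let $\rho=(r_1,\dots,r_n)$ be nonnegative integers with sum $r$. In stage $j=1,\dots,n$, remove the $r_j+1$ remaining samples with the largest values of $h_j$, breaking ties by smallest index. Let $t_j^\rho$ be the smallest value of $h_j$ among the samples removed in that stage.

Suppose $C(t)$ misses at most $r$ samples. Run the procedure, choosing $r_j$ at stage $j$ to be the number of remaining samples with $h_j>t_j$. The samples so counted are distinct and lie outside $C(t)$. Hence $r_1+\dots+r_j\le r$ throughout, and the procedure never runs out of samples. Stage $j$ removes the counted samples and one more, so $t_j^\rho\le t_j$. Finally, increase $r_n$ until the sum is $r$, which can only lower $t_n^\rho$.

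Thus $C(t)\supseteq C(t^\rho)$ for one of the $\binom{n+r-1}{r}$ vectors $\rho$. It suffices to show, for each fixed $\rho$, that $v:=1-\mathbb P(C(t^\rho))$ exceeds $\epsilon$ with probability at most $\Phi(N,n+r,\epsilon)$.

*Step 2: one rule.* Draw $M>N$ independent points from $\mathbb P$, and independently mark a uniformly random set of $N$ of their indices. The marked points, in index order, serve as the multi-sample. Let $L$ be the number of unmarked points outside $C(t^\rho)$. Given the multi-sample, $L$ has law $\mathrm{Bin}(M-N,v)$.

Inspect the marks one at a time. In stage $j$, always take the uninspected point with the largest value of $h_j$, breaking ties by smallest index. End the stage once $r_j+1$ marked points have been met in it. After stage $n$, inspect the remaining points in index order.

The marked points met in stage $j$ are those removed in stage $j$ of Step 1. That stage therefore ends at a point with $h_j=t_j^\rho$, after all points with $h_j>t_j^\rho$ have been inspected. Consequently, all points counted by $L$ are inspected before the $(n+r)$th marked point. If $H_M$ is the number of marked points among the first $\lceil\epsilon M\rceil$ inspected, then

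$$L>\epsilon M\quad\Longrightarrow\quad H_M<n+r. \tag{3}$$

Given the $M$ points, the choice of the next one depends only on the marks already seen. The marks are thus revealed as draws without replacement from an urn with $N$ marked balls among $M$. Hence $H_M$ is hypergeometric, and its law tends to $\mathrm{Bin}(N,\epsilon)$ as $M\to\infty$.

By the law of large numbers, $\Pr(\mathrm{Bin}(M-N,v)>\epsilon M)\to1$ for each fixed $v>\epsilon$. The law of $v$ does not depend on $M$, so Fatou's lemma and (3) give

$$\Pr(v>\epsilon)\le\liminf_{M\to\infty}\Pr(L>\epsilon M)\le\Phi(N,n+r,\epsilon). \qquad\square$$

Take the $n=2n_\delta$ functions $\pm\delta_i$. The sets $C(t)$ are then the boxes intersected with $\Delta$. With probability at least (2), every point that is robustly feasible over a box containing at least $N-r$ samples is therefore $\epsilon$-level feasible.

For $r=0$ this gives the condition $\Phi(N,2n_\delta,\epsilon)\le\beta$ behind [1, Eq. (8)]. For $r>0$ it gives [1, Eq. (9)] with $n=2n_\delta$. The discarding rule is arbitrary, and the discarded samples need not lie outside the final box. Taking the functions $\pm q_j$ covers Method 2.

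### B. Comparison With Other Proofs

The proof of Proposition 1 in [1] ends with the same two union bounds as ours. The difference lies in the interval inequality, which [1] takes from [3]. The proof in [3] solves a moment problem for fully supported programs and then extends the bound to the remaining cases, including degenerate ones. That extension is needed when a coordinate has atoms, because an extreme value may then be sampled twice. The recent argument in [5] is short, but still passes through a moment identity, the Hausdorff moment theorem and the identity between beta and binomial tails. These results cover far more than boxes, and we neither use nor reprove them.

The closest earlier argument is the classical one [7], [8], [13]; see [9, Cor. 1] for the continuous case in a control setting. It reduces to uniform samples, derives the density of the extremes or of the range, and integrates it. We keep the reduction, which is due to [8], and replace the rest with the covering by $E_0,\dots,E_N$. No order statistic density, spacing identity or beta integral is needed.

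Singling out the leftmost point is a folklore device, familiar from the problem of random points lying on a semicircle. It also underlies the textbook integral formula for the law of the range [13], whose evaluation for uniform samples splits into the same two cases. The saving over the classical route is therefore modest, and we claim no priority for this device. The saving over the proof in [1] is the whole of the scenario theorem.

In Proposition 3, successive removal of extreme samples is Wald's construction [14], developed by Tukey for continuous and discontinuous laws [15], [16]. The bound (2) has the form found in [11], [12]; for boxes, Step 1 explains its prefactor as the number of ways to assign $r$ discards to $n$ faces. Embedding the sample in a larger exchangeable population and passing to the limit is also an established idea, used for example in [6], [17]. Here, combined with sequential inspection, it removes any need to treat atoms separately.

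## VI. Conclusion

For independent, identically distributed samples and measurable constraints, the feasibility guarantee of [1] follows from an elementary dichotomy. After reduction to uniform samples, an interval that is too short either starts beyond $\epsilon$, or starts at one of the $N$ samples in $(0,\epsilon]$ and confines all the others to a window of length $1-\epsilon$. These two cases produce exactly the two terms of the sample size condition. The joint and discarding variants for boxes follow from a separate sequential inspection argument, again without scenario theory.

## References

[1] K. Margellos, P. Goulart, and J. Lygeros, "On the road between robust optimization and the scenario approach for chance constrained optimization problems," *IEEE Trans. Autom. Control*, vol. 59, no. 8, pp. 2258–2263, 2014.

[2] G. Calafiore and M. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, vol. 51, no. 5, pp. 742–753, 2006.

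[3] M. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, no. 3, pp. 1211–1230, 2008.

[4] K. Margellos, M. Prandini, and J. Lygeros, "On the connection between compression learning and scenario based optimization," arXiv:1403.0950, 2014.

[5] G. Calafiore, "Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification," arXiv:2609.01355, 2026.

[6] G. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[7] S. S. Wilks, "Determination of sample sizes for setting tolerance limits," *Ann. Math. Statist.*, vol. 12, no. 1, pp. 91–96, 1941.

[8] H. Scheffé and J. W. Tukey, "Non-parametric estimation. I. Validation of order statistics," *Ann. Math. Statist.*, vol. 16, no. 2, pp. 187–192, 1945.

[9] X. Chen and K. Zhou, "Order statistics and probabilistic robust control," *Syst. Control Lett.*, vol. 35, 1998; arXiv:0805.1569.

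[10] L. J. Hong, Z. Huang, and H. Lam, "Learning-based robust optimization: Procedures and statistical guarantees," arXiv:1704.04342, 2017.

[11] G. Calafiore, "Random convex programs," *SIAM J. Optim.*, vol. 20, no. 6, pp. 3427–3464, 2010.

[12] M. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *J. Optim. Theory Appl.*, vol. 148, no. 2, pp. 257–280, 2011.

[13] H. A. David and H. N. Nagaraja, *Order Statistics*, 3rd ed. Hoboken, NJ: Wiley, 2003.

[14] A. Wald, "An extension of Wilks' method for setting tolerance limits," *Ann. Math. Statist.*, vol. 14, no. 1, pp. 45–55, 1943.

[15] J. W. Tukey, "Non-parametric estimation II. Statistically equivalent blocks and tolerance regions—the continuous case," *Ann. Math. Statist.*, vol. 18, no. 4, pp. 529–539, 1947.

[16] J. W. Tukey, "Nonparametric estimation, III. Statistically equivalent blocks and multivariate tolerance regions—the discontinuous case," *Ann. Math. Statist.*, vol. 19, no. 1, pp. 30–39, 1948.

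[17] P. C. Marques F., "Universal distribution of the empirical coverage in split conformal prediction," arXiv:2303.02770, 2023.
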